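\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp asymptotic photon cost of incoherent imaging through known isotropic scattering media}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how many photons an incoherent object of $N$ pixels must emit for its image to be reconstructed, to relative error $\eps$, through an isotropic scattering medium whose transmission matrix is known. Photons are emitted independently, and no pixel exceeds a fixed multiple of the mean brightness. Both the quantum measurement and the reconstruction algorithm are optimised. As $N\to\infty$ and then $\eps\to0$, the required number is asymptotic to $N/(F\eps^2)$, with an effective transmittance $F$ fixed by the limiting distribution of transmission eigenvalues $\tau$. For receivers with $o(N)$ qubits of quantum memory, $F$ is given by a variational formula and is reached by passive optics and photon counting. For unrestricted receivers, $F$ is the average harmonic mean of two independent eigenvalues and is reached with $O(\log(1/\eps))$ qubits per pixel. The second value exceeds the first unless the distribution is a single point. For the bimodal law of a thick diffusive slab the two costs grow as the cube and as the square of the thickness, with explicit constants. We also give sharp bounds in terms of the mean transmittance alone, and show that the mutual information per photon of a uniformly bright pixel source is $\av{\sqrt\tau}^2\log N$ to leading order.
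\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A fluorescent sample beneath tissue and a faint scene behind fog present the same difficulty. Part of the light never reaches the observer, and the rest arrives as speckle. If the transmission matrix of the medium has been measured, an image can still be computed \cite{Popoff2010}. Its quality then depends on the optics, the detector and the algorithm as well as on the medium. A natural way to isolate the part due to the medium is to ask how many photons the object must emit when everything else is chosen optimally.

Byrnes and Foreman \cite{Byrnes2020} posed the problem of finding such system and algorithm independent limits. They described an image by the probabilities with which a photon occupies each of $N$ modes, and bounded the mean mutual information and channel capacity using only $N$ and the mean transmittance. Their calculation takes the source modes to be the transmission eigenchannels, which makes the medium a classical erasure channel. The pixels of a luminous object, however, are not eigenchannels. The observer can undo the mode mixing at the output face, but cannot undo the mixing that precedes the mode dependent loss. Photons from different pixels therefore arrive in non-orthogonal states, and the choice of measurement becomes part of the problem.

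Other limits for disordered media concern communication with coherent fields \cite{Moustakas2000,Skipetrov2003,Goetschy2013} or estimation of a single parameter under coherent illumination \cite{Bouchet2021}. For incoherent sources, Chen \emph{et al.} \cite{Chen2026} bound the mutual information of intensity detection in a Gaussian channel model. Quantum limits for imaging \cite{Tsang2016} have recently been extended to many parameters. Warke \emph{et al.} \cite{Warke2026} evaluate single-photon bounds for diffraction limited systems numerically, and Guo \emph{et al.} \cite{Guo2026} use the Gill--Massar inequality \cite{GillMassar2000} to show that telescope arrays benefit from joint measurement of many photons. General results on attaining the collective limit \cite{Kahn2009,Tsang2026} fix the dimension and let the photon number diverge, so they do not cover a large image with a fixed number of photons per pixel. The resources behind collective gains have been studied for other tasks, including state tomography with joint measurements on a limited number of copies \cite{ChenLiLiu2024,Keskin2026,Nayak2026} and estimation of Pauli observables with a bounded quantum memory \cite{CCHL2021,Tao2026}.

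Here we find the photon cost of reconstructing a large incoherent image through a known isotropic medium, including its leading constant at small error, for every limiting distribution of transmission eigenvalues. The answer depends on the quantum memory of the receiver. One photon occupies about $\log_2N$ qubits, yet we show that no memory of $o(N)$ qubits improves on passive optics to leading order, even if it is kept coherent for the whole exposure. A memory proportional to $N$, by contrast, reaches the limit for unrestricted receivers. In a diffusive slab the difference changes the power of the thickness with which the cost grows.

Section~\ref{sec:model} defines the source, medium and receivers, and Section~\ref{sec:cost} states the two main theorems. They are evaluated for chaotic and diffusive media in Section~\ref{sec:ensembles}. Section~\ref{sec:bounds} gives bounds that depend only on the mean transmittance and treats the mutual information. Section~\ref{sec:conclusions} concludes. All proofs are in the appendices.

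\section{Image reconstruction through scattering media}\label{sec:model}

An image is a probability vector $p=(p_1,\ldots,p_N)$. We fix $B\geq2$ and consider the class $\mathcal P$ of images with $p_j\leq B/N$ for all $j$. The object emits $n$ photons, one in each of $n$ time bins. The $i$th photon leaves pixel $J_i$ in the mode $\ket{J_i}$, where the $J_i$ are independent with law $p$ and the pixel modes are orthonormal.

Let $t$ be the transmission matrix from the pixels to the collected modes. It may be rectangular and may include absorption. Put $T=t^\dagger t$, so that $0\leq T\leq I$ and the eigenvalues of $T$ are the transmission eigenvalues. In the polar decomposition $t=U\sqrt T$, an observer who knows $t$ can undo $U$. A photon from pixel $j$ thus delivers the state
\begin{align}
\sigma_j=\sqrt T\ket j\bra j\sqrt T\;\oplus\;(1-T_{jj})\ket{\mathrm{vac}}\bra{\mathrm{vac}}.
\end{align}
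Each time bin is in the state $\rho_p=\sum_jp_j\sigma_j$. Its one-photon block is $\varrho=\sqrt TP\sqrt T$, where $P=\operatorname{diag}(p)$. Imaging in reflection is described in the same way, with the reflection matrix in place of $t$.

A \emph{$(k,q)$ receiver} takes the time bins in consecutive blocks of $k$. It applies an arbitrary quantum instrument to each block together with a memory of $q$ qubits. The instrument may depend on all earlier outcomes. Only the memory and the classical record, which may have any finite length, pass to the next block. Finally an estimate $\hat p$ is computed from the complete record $Y$. The case $(k,q)=(1,0)$ comprises all adaptive photon-by-photon measurements. An \emph{unrestricted} receiver measures all $n$ bins jointly.

A receiver has error at most $\eps$ if
\begin{align}
N\,\E\|\hat p-p\|^2\leq\eps^2\qquad\text{for all }p\in\mathcal P.\label{eq:error}
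\end{align}
Thus $\eps$ is the root mean square error of a pixel in units of the mean brightness $1/N$. The \emph{photon cost} $n(\eps;k,q)$ is the least $n$ for which some $(k,q)$ receiver satisfies Eq.~(\ref{eq:error}). We write $n_*(\eps)$ for the cost of unrestricted receivers. Without a medium, counting $N/\eps^2$ photons gives error at most $\eps$.

We consider a sequence of media with $N\to\infty$. Let $\mu$ be a probability law on $[0,1]$, write $\av f=\int f\,d\mu$, and assume throughout that $\bar\tau=\av\tau>0$. We call the sequence \emph{scrambling with law $\mu$} if every real continuous function $f$ on $[0,1]$ satisfies
\begin{align}
&\max_{|S|\leq s_N}\big\|f(T)_{SS}-\av fI\big\|\to0\qquad\text{whenever }s_N=o(N),\tag{S1}\label{eq:S1}\\
&\sup_{p\in\mathcal P}\sum_j\Big|\sum_l|f(T)_{jl}|^2p_l-\av f^2p_j-\frac{\av{f^2}-\av f^2}{N}\Big|\to0.\tag{S2}\label{eq:S2}
\end{align}
Here $f(T)_{SS}$ is the principal submatrix on the set of pixels $S$. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the operator, trace and Hilbert--Schmidt norms. Condition (\ref{eq:S1}) is a restricted isometry property \cite{CandesTao2005}: a field supported on a small fraction of the pixels cannot favour any part of the spectrum. It implies that the eigenvalue distribution of $T$ tends to $\mu$. Condition (\ref{eq:S2}) says that an image passed through $f(T)$ becomes a sharp copy on a uniform haze.

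\begin{proposition}\label{prop:haar}
Let the media be isotropic, meaning that the eigenvector matrix of $T$ is Haar distributed on the unitary group and independent of the eigenvalues. If the eigenvalue distribution converges weakly to $\mu$ almost surely, then the sequence is almost surely scrambling with law $\mu$.
\end{proposition}

This is proved in Appendix~\ref{app:haar}. Isotropy holds in the circular and DMPK ensembles \cite{Beenakker1997} considered in Ref.~\cite{Byrnes2020}. The results below therefore apply to individual realisations, without an ensemble average.

\section{Photon cost and quantum memory}\label{sec:cost}

For a function $g$ of the eigenvalue put $\Phi(g)=\av g^4/\av{g^2}$, with $\Phi(0)=0$. We define two effective transmittances,
\begin{align}
F_1&=\sup\Big\{\sum_a\Phi(g_a)\;:\;g_a\geq0,\ \ \sum_ag_a(\tau)^2\leq\tau\Big\},\label{eq:F1}\\
F_\infty&=\iint\frac{2\tau\tau'}{\tau+\tau'}\,d\mu(\tau)\,d\mu(\tau').\label{eq:Finf}
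\end{align}
The supremum is over finite families of measurable functions, and the integrand in Eq.~(\ref{eq:Finf}) is zero at the origin.

\begin{theorem}[sublinear memory]\label{thm:one}
Let the media be scrambling with law $\mu$, and let $k=o(N)$ and $q=o(N)$. For every fixed $0<\eps<1$,
\begin{align}
1-93\,\eps^{2/3}\leq\liminf_{N\to\infty}\frac{F_1\eps^2\,n(\eps;k,q)}{N}\leq\limsup_{N\to\infty}\frac{F_1\eps^2\,n(\eps;k,q)}{N}\leq1.
\end{align}
The upper bound already holds for fixed passive optics followed by photon counting and a linear estimate.
\end{theorem}

\begin{theorem}[unrestricted and linear memory]\label{thm:two}
Let the media be scrambling with law $\mu$. For every fixed $0<\eps<1$,
\begin{align}
\liminf_{N\to\infty}\frac{F_\infty\eps^2\,n_*(\eps)}{N}\geq1-93\,\eps^{2/3}.
\end{align}
Conversely, with $q_\eps=\lceil3N\log_2(1/\eps)\rceil$,
\begin{align}
\limsup_{\eps\to0}\,\limsup_{N\to\infty}\frac{F_\infty\eps^2\,n(\eps;1,q_\eps)}{N}\leq1.
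\end{align}
\end{theorem}

For accurate imaging the medium thus costs as many photons as a neutral density filter of transmittance $F_1$ or $F_\infty$. The constant $93$ has not been optimised, but it is the same for all media.

Equation~(\ref{eq:F1}) describes an optical design. The receiver undoes $U$ and divides the light among several cameras, sending an eigenchannel to camera $a$ with amplitude $g_a(\tau)/\sqrt\tau$. By (\ref{eq:S2}), that camera records a sharp image of strength $\av{g_a}^2$. Its shot noise is set by its total flux $\av{g_a^2}$, so its squared signal to noise ratio is proportional to $\Phi(g_a)$. Appendix~\ref{app:passive} gives the details.

Most of the work lies in showing that no receiver with sublinear resources does better. Appendix~\ref{app:vantrees} reduces this to bounding how well the record predicts the number of photons emitted by each pixel. In Appendix~\ref{app:block} we consider an arbitrary joint measurement on $o(N)$ photons. Each outcome can point strongly to only $o(N)$ pixels. On those pixels (\ref{eq:S1}) lets us extract from the outcome a family of functions that is nearly admissible in Eq.~(\ref{eq:F1}). Appendix~\ref{app:memory} then divides the exposure into windows of $o(N)$ photons and draws two emission histories independently from the posterior distribution. The past of one history shares at most $q$ bits with the future of the other, however long the classical record is. This is too little to correlate $N$ pixel counts, so the contributions of the windows simply add.

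The receiver of Theorem~\ref{thm:two} has one small quantum register for each pixel. Every photon interacts weakly with all registers and is then discarded, and the registers are read only at the end. Simultaneous coupling to pointers goes back to Arthurs and Kelly \cite{Arthurs1965}. Tsang \cite{Tsang2026} proposed it, with bosonic pointers, as a way to reach collective limits in imaging, on the basis of the quantum central limit theorem. Appendix~\ref{app:pointer} bounds the back-action directly, for finite registers and with the photon number only proportional to the dimension.

\section{Chaotic and diffusive media}\label{sec:ensembles}

The simplest passive receiver undoes $U$ and uses a single camera. This is the square-root measurement \cite{Hausladen1994}. It corresponds to $g=\sqrt\tau$ and gives $F_1\geq\av{\sqrt\tau}^4/\bar\tau$. It can be far from optimal. If $\tau=1$ with small probability $\beta$ and $\tau=\beta^2$ otherwise, it yields at most $16\beta^3$, whereas $g=\beta$ yields $\beta^2$. For the two standard laws of mesoscopic transport, however, it is exactly optimal.

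A chaotic cavity with equal leads has the arcsine law $d\mu=d\tau/[\pi\sqrt{\tau(1-\tau)}]$. We model a diffusive slab of thickness $L$ and mean free path $l$ by Dorokhov's bimodal law, in which $\tau=1/\cosh^2x$ with $x$ uniform on $[0,s]$ and $s=L/l$ \cite{Dorokhov1984,Beenakker1997}.

\begin{proposition}\label{prop:laws}
For the arcsine law,
\begin{align}
F_1=\frac{32}{\pi^4}\approx0.329,\qquad F_\infty=1-\frac2\pi\approx0.363.
\end{align}
For Dorokhov's law, with $G_{\rm C}\approx0.916$ denoting Catalan's constant,
\begin{align}
F_1=\frac{[\arctan(\sinh s)]^4}{s^3\tanh s},\qquad\lim_{s\to\infty}s^2F_\infty=2G_{\rm C}.
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:values}. The analysis of the pointer receiver in Appendix~\ref{app:pointer} is uniform for large $s$, so the accuracy need not increase with the thickness for the following laws to apply.

\begin{theorem}[thick slabs]\label{thm:slab}
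For every $\eta>0$ there are $\eps_0>0$ and $s_0$ with the following property. Fix $\eps\leq\eps_0$ and $s\geq s_0$, let the media be scrambling with Dorokhov's law, and let $k,q=o(N)$. Then for all sufficiently large $N$,
\begin{align}
n(\eps;k,q)\simeq\frac{16}{\pi^4}\Big(\frac Ll\Big)^{3}\frac N{\eps^2},\qquad
n_*(\eps),\ n(\eps;1,q_\eps)\simeq\frac1{2G_{\rm C}}\Big(\frac Ll\Big)^{2}\frac N{\eps^2},
\end{align}
where $\simeq$ means that the ratio of the two sides lies in $[1-\eta,1+\eta]$.
\end{theorem}

The transmitted power falls only as $l/L$. Every receiver pays a second factor of $L/l$, and a receiver with sublinear quantum memory pays a third. The gain from memory is about $0.30\,L/l$, and so is unbounded, although the object is an incoherent mixture of pixels.

\section{Universal bounds and mutual information}\label{sec:bounds}

Following the programme of Ref.~\cite{Byrnes2020}, we next ask what can be said when only $\bar\tau$ is known.

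\begin{proposition}\label{prop:bounds}
For every law $\mu$,
\begin{align}
\bar\tau^3\leq F_1\leq F_\infty\leq\av{\sqrt\tau}^2\leq\bar\tau,\qquad F_\infty\geq\bar\tau^2.
\end{align}
A Bernoulli law has $F_1=\bar\tau^3$ and $F_\infty=\bar\tau^2$. A point mass has $F_1=F_\infty=\bar\tau$. Every law other than a point mass has $F_1<F_\infty$.
\end{proposition}

This is also proved in Appendix~\ref{app:values}. The ranking of media is the reverse of that for eigenchannel encoding. There, at fixed mean transmittance, a flat spectrum is worst and a spectrum of fully open and closed channels is best \cite{Byrnes2020}. For an image made of pixels the open and closed spectrum is the worst possible.

The same reversal occurs for Shannon information. Take $p_j=1/N$, and let $I_{\rm pix}$ be the supremum of $I(J_1,\ldots,J_n;Y)/n$ over all $n$ and all unrestricted receivers.

\begin{theorem}[mutual information]\label{thm:shannon}
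Every medium satisfies $I_{\rm pix}\geq(N^{-1}\tr\sqrt T)^2\log N-\log2$. For scrambling media this is sharp to leading order:
\begin{align}
\lim_{N\to\infty}\frac{I_{\rm pix}}{\log N}=\av{\sqrt\tau}^2.
\end{align}
\end{theorem}

The lower bound follows from a known estimate for the square-root measurement \cite{Montanaro2007}. Appendix~\ref{app:shannon} recalls it and proves the converse. Unless $\mu$ is a point mass, $I_{\rm pix}$ lies below the lower bound $\bar\tau\log N$ of Ref.~\cite{Byrnes2020} for large $N$. That bound is therefore specific to the eigenchannel alphabet. Likewise, for a lossless medium the transmitted and reflected informations sum to at least $\log N$ for eigenchannels. For pixels the leading coefficient of the sum is $\av{\sqrt\tau}^2+\av{\sqrt{1-\tau}}^2$, which lies between $1/2$ and $1$.

\section{Conclusions}\label{sec:conclusions}

For a large incoherent image of bounded brightness behind a known isotropic medium, the photon cost at small error is set by one of two functionals of the transmission eigenvalue distribution. The functional $F_1$ governs all receivers with sublinear block length and quantum memory, and passive optics reaches it. The functional $F_\infty$ governs unrestricted receivers, and a logarithmic number of qubits per pixel reaches it. In a thick diffusive slab they give a cube law and a square law in the thickness.

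The limit $N\to\infty$ has always been taken first, and we have not given rates in $N$. Nor have we determined the crossover between $F_1$ and $F_\infty$ for a memory that is a small fixed multiple of $N$. The attaining receivers are ideal devices. Detector noise or imperfect knowledge of the medium can only raise the cost, so the lower bounds continue to hold in those cases. Coherent illumination and thermal light with many photons per coherence time lie outside the source model.

\appendix

\section{Scrambling by isotropic media}\label{app:haar}

We prove Proposition~\ref{prop:haar}, conditioning on the eigenvalues. Both conditions are stable under uniform approximation of $f$, so it suffices to treat each $f$ in a countable dense set, scaled so that $|f|\leq1$. We use concentration of Haar measure \cite{Meckes2019}: a real function on the unitary group that is $\Lambda$-Lipschitz in Hilbert--Schmidt norm deviates from its mean by more than $\eta$ with probability at most $2e^{-cN\eta^2/\Lambda^2}$, where $c>0$ is absolute.

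For a unit vector $v$, the function $\bra vf(T)\ket v$ of the eigenvector matrix is $2$-Lipschitz and has mean $N^{-1}\tr f(T)\to\av f$. The unit sphere of $\mathbb C^S$ has a $1/4$-net of at most $9^{2|S|}$ points, and the norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on that net. Given $\eta$, choose $\beta>0$ so small that
\begin{align}
\binom{N}{\lfloor\beta N\rfloor}\,9^{2\beta N}e^{-cN\eta^2/4}
\end{align}
is summable in $N$. By the Borel--Cantelli lemma, the maximum in (\ref{eq:S1}) over $|S|\leq\beta N$ has limit superior at most $2\eta$ almost surely. This proves (\ref{eq:S1}).

Let $M_{jl}=|f(T)_{jl}|^2$. By permutation symmetry $\E M=a_NI+b_N\mathbf 1\mathbf 1^{\mathsf T}/N$. The row sums give $a_N+b_N\to\av{f^2}$, and the diagonal gives $a_N+b_N/N\to\av f^2$. For $x,y\in\{\pm1\}^N$ the function
\begin{align}
N^{-1}y^{\mathsf T}Mx=N^{-1}\tr[\operatorname{diag}(y)f(T)\operatorname{diag}(x)f(T)]
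\end{align}
is $4N^{-1/2}$-Lipschitz. Its deviation probability $2e^{-cN^2\eta^2/16}$ remains summable after a union bound over the $4^N$ pairs. By bilinearity, $N^{-1}y^{\mathsf T}(M-\E M)x\to0$ uniformly over $x,y\in[-1,1]^N$, almost surely. Taking $x=Np/B$ and maximising over $y$ proves (\ref{eq:S2}).

\section{Lower bounds from posterior photon counts}\label{app:vantrees}

Let $\mathbf n=(n_1,\ldots,n_N)$ count the photons emitted by each pixel, and define
\begin{align}
\Gamma(p)=\E\big\|\E[\mathbf n\,|\,Y]-np\big\|^2.
\end{align}
Fix $0<\delta\leq1/2$. Call $p$ \emph{nearly flat} if $|Np_j-1|\leq\delta$ for all $j$, and put $c_\delta=(1+\delta)^2/(1-\delta)$. Nearly flat images belong to $\mathcal P$.

\begin{lemma}\label{lem:gamma}
Let $n=O(N)$. Uniformly over nearly flat $p$ and over receivers,
\begin{align}
\Gamma(p)\leq c_\delta F\,n+o(N),
\end{align}
with $F=F_\infty$ for unrestricted receivers, and $F=F_1$ for $(k,q)$ receivers with $k,q=o(N)$.
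\end{lemma}

We first deduce the lower bounds in Theorems~\ref{thm:one} and \ref{thm:two} by the van Trees method \cite{GillLevit1995}. Let $\theta_1,\ldots,\theta_N$ be independent, each with density $(3/\delta)\cos^2[3\pi(\theta-1)/2\delta]$ on $|\theta-1|\leq\delta/3$. This density vanishes at its endpoints and has Fisher information $9\pi^2/\delta^2$. The image $p_j=\theta_j/\sum_l\theta_l$ is nearly flat, and
\begin{align}
\partial_{\theta_j}\log\Pr(Y|\theta)=\E[n_j-np_j\,|\,Y,\theta]/\theta_j.
\end{align}
Let $\ell$ be the logarithm of the joint density of $(\theta,Y)$. Integration by parts and Jensen's inequality give
\begin{align}
\E\sum_j(\hat p_j-p_j)\,\partial_{\theta_j}\ell=\E\sum_j\frac{\partial p_j}{\partial\theta_j}=\E\frac{N-1}{\sum_l\theta_l}\geq1-\frac1N.
\end{align}
The scores of the prior and of the likelihood are orthogonal. The Cauchy--Schwarz inequality therefore shows that Eq.~(\ref{eq:error}) requires
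\begin{align}
\frac{(1-1/N)^2}{\eps^2}\leq\frac{\sup_p\Gamma(p)}{(1-\delta/3)^2N}+\frac{9\pi^2}{\delta^2},
\end{align}
with the supremum over nearly flat images. Take $\delta=\eps^{2/3}$; the claims are trivial if this exceeds $1/93$. Along any subsequence on which $n/N$ is bounded, Lemma~\ref{lem:gamma} yields
\begin{align}
\liminf\frac{F\eps^2n}N\geq\frac{(1-\delta/3)^2}{c_\delta}(1-9\pi^2\delta)\geq1-\Big(\frac{11}3+9\pi^2\Big)\delta\geq1-93\delta,
\end{align}
as required.

We now prove Lemma~\ref{lem:gamma} for unrestricted receivers. The $j$th coordinate of $\Gamma(p)$ is the Fisher information of $Y$, at $u=0$, for $n$ copies of $\rho_p+up_j(\sigma_j-\rho_p)$. It is at most $n$ times the quantum Fisher information \cite{Braunstein1994}, which equals
\begin{align}
p_j^2\sup_{X=X^\dagger}\big[2\tr X(\sigma_j-\rho_p)-\tr\rho_pX^2\big].
\end{align}
Subtracting the mean from $X$ does not decrease the bracket, so we may assume $\tr\rho_pX=0$. Moreover $\rho_p\geq(1-\delta)\rho_0$, where $\rho_0$ is the state for the flat image and has one-photon block $T/N$. The supremum is thus at most $(1-\delta)^{-1}\sup_X[2\tr X\sigma_j-\tr\rho_0X^2]$. In an eigenbasis of $T$ the latter supremum evaluates to
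\begin{align}
N\iint\frac{2\tau\tau'}{\tau+\tau'}\,d\mu^{(j)}(\tau)\,d\mu^{(j)}(\tau')+\frac{(1-T_{jj})^2}{1-N^{-1}\tr T}.
\end{align}
Here $\mu^{(j)}$ is the spectral measure of $T$ in the vector $\ket j$, and the last term is absent if $T=I$. The integrand is continuous, so by (\ref{eq:S1}) the integral tends to $F_\infty$ uniformly in $j$. The last terms sum over $j$ to at most $N$. Since $p_j^2\leq(1+\delta)^2/N^2$, we obtain $\Gamma(p)\leq c_\delta n[F_\infty+o(1)]$.

The next two appendices prove the other half of Lemma~\ref{lem:gamma}.

\section{Joint measurements on a sublinear number of photons}\label{app:block}

We first record a stability property of Eq.~(\ref{eq:F1}). The functional $\sqrt{\Phi(g)}=\av g^2/\av{g^2}^{1/2}$ is $2$-Lipschitz on $L^2(\mu)$. Indeed, its gradient at $g\neq0$ has squared norm $4u-3u^2\leq4/3$, where $u=\av g^2/\av{g^2}$. Suppose $g_a\geq0$ and $\sum_ag_a^2\leq\tau+\eta$. Then $g_a'=g_a\sqrt{\tau/(\tau+\eta)}$ is admissible in Eq.~(\ref{eq:F1}), and $\sum_a\av{(g_a-g_a')^2}\leq\eta$. By Minkowski's inequality,
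\begin{align}
\sum_a\Phi(g_a)\leq\big(\sqrt{F_1}+2\sqrt\eta\big)^2.\label{eq:stable}
\end{align}

\begin{lemma}\label{lem:block}
Let $K_N=o(N)$. For any measurement on $K\leq K_N$ time bins and any nearly flat $p$,
\begin{align}
\E\big\|\E[\mathbf n\,|\,Y]-Kp\big\|^2\leq K\,[c_\delta F_1+o(1)],
\end{align}
uniformly in $K$, $p$ and the measurement.
\end{lemma}

It suffices to bound $\E\|\E[\mathbf n|Y]\|^2$. We do so in three steps.

\emph{Step 1: posterior states.} The states $\sigma_j$ have no coherence between the vacuum and the one-photon sector. We may therefore include in the outcome $y$ the set $D$ of occupied bins, which can only increase the quantity to be bounded. Then $\Pr(y|J)=\bra JM_y\ket J$, where
\begin{align}
M_y=\big(\sqrt T^{\otimes D}E_y\sqrt T^{\otimes D}\big)\otimes(I-T)^{\otimes D^c}.
\end{align}
The operators $E_y$ are positive and sum to the identity for each fixed $D$. Define the density matrices
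\begin{align}
\omega_y=\sqrt P^{\otimes K}M_y\sqrt P^{\otimes K}/\Pr(y).
\end{align}
The diagonal of $\omega_y$ is the posterior law of $J=(J_1,\ldots,J_K)$. Let $\omega_y^{(i)}$ be its $i$th marginal, and set
\begin{align}
W=(NP)^{-1/2},\qquad\gamma_y=W\sum_{i\in D}\omega_y^{(i)}\,W,\qquad x_j=\bra j\gamma_y\ket j.
\end{align}
Summing over outcomes gives
\begin{align}
\E\,\omega_y=P^{\otimes K},\qquad\E\,\gamma_y=KT/N.\label{eq:means}
\end{align}

The posterior mean of $n_j$ is $Np_jx_j+(K-|D|)\,p_j(1-T_{jj})/Z$, where $Z$ is the probability of losing a photon. The second term is absent if $Z=0$. Since $\E(K-|D|)^2\leq K^2Z$ and $p_j\leq2/N$, the vector formed by the second terms has mean square norm at most $2K^2/N=o(K)$. As $Np_j\leq1+\delta$, it remains to prove
\begin{align}
\E\sum_jx_j^2\leq\frac K{1-\delta}\,[F_1+o(1)].\label{eq:goal}
\end{align}
Fix $\eta>0$ and let $S_y=\{j:x_j\geq\eta\}$. We have $\sum_jx_j\leq2K$. Hence pixels outside $S_y$ contribute at most $2\eta K$ to Eq.~(\ref{eq:goal}), and $|S_y|\leq2K/\eta=o(N)$.

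\emph{Step 2: filters from outcomes.} Divide $[0,1]$ into intervals of length at most $\eta$, cutting only at points that are not atoms of $\mu$. Merge the intervals of zero mass with one of positive mass. This gives sets $\mathcal I_1,\ldots,\mathcal I_R$ of masses $\mu_\alpha>0$. Let $\Pi_\alpha$ be the corresponding spectral projectors of $T$. The indicator of $\mathcal I_\alpha$ lies between continuous functions with arbitrarily close integrals, so (\ref{eq:S1}) also holds for $\Pi_\alpha$. Put
\begin{align}
\ket{u_{\alpha j}}=\frac{\Pi_\alpha\ket j}{\|\Pi_\alpha\ket j\|},\qquad w_{\alpha j}=\bra{u_{\alpha j}}\gamma_y\ket{u_{\alpha j}},\qquad w_j=\sum_\alpha w_{\alpha j}.
\end{align}
For fixed $j$ these $R$ vectors are orthonormal and their span contains $\ket j$, so $x_j\leq w_j$.

Let $g_{yj}$ be the step function equal to $(w_{\alpha j}/\mu_\alpha)^{1/2}$ on $\mathcal I_\alpha$. Then $\av{g_{yj}^2}=w_j$, and the triangle inequality gives
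\begin{align}
\sqrt{x_j}=\|\gamma_y^{1/2}\ket j\|\leq\sum_\alpha\|\Pi_\alpha\ket j\|\sqrt{w_{\alpha j}}\leq[1+o(1)]\,\av{g_{yj}}.
\end{align}
Thus $x_j^2/w_j\leq[1+o(1)]\Phi(g_{yj})$ for $j\in S_y$.

For fixed $\alpha$, condition (\ref{eq:S1}) shows that the Gram matrix of the vectors $u_{\alpha j}$, $j\in S_y$, has norm $1+o(1)$, uniformly in $y$. Equivalently, $\sum_{j\in S_y}\ket{u_{\alpha j}}\bra{u_{\alpha j}}\leq[1+o(1)]\Pi_\alpha$. By Eq.~(\ref{eq:means}), for large $N$ and $\mu$-almost every $\tau\in\mathcal I_\alpha$,
\begin{align}
\frac1K\,\E\sum_{j\in S_y}g_{yj}(\tau)^2\leq[1+o(1)]\frac{\tr\Pi_\alpha T}{N\mu_\alpha}\leq\tau+2\eta.
\end{align}
The last step holds because the fraction converges to the mean of $\mu$ conditioned on $\mathcal I_\alpha$. Now apply Eq.~(\ref{eq:stable}) to the family $\sqrt{\Pr(y)/K}\,g_{yj}$. Since $\Phi$ is homogeneous of degree two,
\begin{align}
\E\sum_{j\in S_y}\frac{x_j^2}{w_j}\leq[1+o(1)]\,K\big(\sqrt{F_1}+2\sqrt{2\eta}\big)^2.\label{eq:weighted}
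\end{align}

\emph{Step 3: multiple occupation is rare.} The operator $W\sum_\alpha\ket{u_{\alpha j}}\bra{u_{\alpha j}}W$ has rank $R$ and norm at most $(1-\delta)^{-1}$. Let $Q_j$ project onto its range, and let $\nu_j=\sum_{i=1}^KQ_j^{(i)}$ count the photons in that range. Then $v_j=(1-\delta)w_j$ satisfies $v_j\leq\tr\omega_y\nu_j$. We claim that, for $j\in S_y$,
\begin{align}
x_j^2\leq\frac{x_j^2}{v_j}+4\tr\omega_y\nu_j(\nu_j-1).\label{eq:collision}
\end{align}
The last term is non-negative because $\nu_j$ has integer spectrum, so the claim is clear if $v_j\leq1$. If $v_j>1$, we use $x_j\leq w_j\leq2v_j$ to get
\begin{align}
x_j^2(1-1/v_j)\leq4(v_j^2-v_j)\leq4\big[(\tr\omega_y\nu_j)^2-\tr\omega_y\nu_j\big]\leq4\tr\omega_y\nu_j(\nu_j-1).
\end{align}
The operator $\nu_j$ does not depend on $y$. By Eq.~(\ref{eq:means}),
\begin{align}
\sum_{j=1}^N\E\tr\omega_y\nu_j(\nu_j-1)=K(K-1)\sum_j(\tr PQ_j)^2\leq\frac{4R^2K^2}N=o(K).
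\end{align}
Combine this with Eqs.~(\ref{eq:weighted}) and (\ref{eq:collision}), and let $N\to\infty$ and then $\eta\to0$. This proves Eq.~(\ref{eq:goal}) and Lemma~\ref{lem:block}.

\section{Receivers with sublinear quantum memory}\label{app:memory}

We complete the proof of Lemma~\ref{lem:gamma}. Let $n=O(N)$, fix a nearly flat $p$, and put
\begin{align}
\beta=(k+q+\log N)/N\to0,\qquad K=\lceil N\beta^{1/4}\rceil.
\end{align}
Group consecutive blocks into $O(\beta^{-1/4})$ windows of at most $K$ bins each. Let $\tilde{\mathbf n}_w$ be the centred vector of emission counts in window $w$, and let $\mathbf x_w=\E[\tilde{\mathbf n}_w|Y]$. Then
\begin{align}
\Gamma(p)=\sum_w\E\|\mathbf x_w\|^2+2\sum_{w<w'}\E\,\mathbf x_w\cdot\mathbf x_{w'}.\label{eq:split}
\end{align}
The complete record $Y$ is the outcome of a measurement on window $w$ alone, in which all other bins serve as ancillas in the state $\rho_p$. By Lemma~\ref{lem:block}, the first sum is at most $n[c_\delta F_1+o(1)]$.

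For the second sum, let $J'$ be drawn from the posterior law of the emission history given $Y$, conditionally independently of the true history $J$. As usual for such replicas \cite{Zdeborova2016}, $(J',Y)$ has the same law as $(J,Y)$. Fix $w<w'$. Let $a$ be the count vector of $J$ in window $w$, and $b$ that of $J'$ in window $w'$. Both are multinomial, and
\begin{align}
\E\,\mathbf x_w\cdot\mathbf x_{w'}=\sum_j\operatorname{Cov}(a_j,b_j).
\end{align}
Cut the exposure at the end of window $w$, and mark the parts before and after the cut by $-$ and $+$. The past record $Y_-$ is independent of $J_+$, and hence also of $J'_+$. Using the Markov chain $J\to Y\to J'$,
\begin{align}
I(a;b)\leq I(J_-,Y_-;J'_+)=I(J_-;J'_+|Y_-)\leq I(J_-;Y_+|Y_-)\leq q\log2.\label{eq:cut}
\end{align}
The last step is Holevo's bound \cite{Holevo1973}, that a measurement on $q$ qubits yields at most $q$ bits. It applies because, given $Y_-$, the record $Y_+$ is the outcome of a fixed measurement on the memory, with the future bins as independent ancillas.

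We next divide this information among the pixels. Subadditivity of conditional entropy gives
\begin{align}
\sum_jI(a_j;b_j)\leq\sum_jI(a_j;b)\leq I(a;b)+\Big[\sum_jH(a_j)-H(a)\Big].
\end{align}
The bracket is the least relative entropy from the law of $a$ to a product law. If the window has $m\leq K$ bins, then $a$ is a vector of independent Poisson variables of total mean $m$, conditioned on their sum being $m$. That event has probability at least $1/(e\sqrt m)$, so the bracket is at most $\log(e\sqrt K)$. With Eq.~(\ref{eq:cut}) this gives $\sum_jI(a_j;b_j)=O(\beta N)$.

For probability laws $\pi,\pi'$ we have $\sum(\sqrt\pi-\sqrt{\pi'})^2\leq D(\pi\|\pi')$. Hence, by the Cauchy--Schwarz inequality, any function $\phi$ obeys
\begin{align}
|\E_\pi\phi-\E_{\pi'}\phi|^2\leq2\,(\E_\pi\phi^2+\E_{\pi'}\phi^2)\,D(\pi\|\pi').
\end{align}
Apply this to the joint law of $(a_j,b_j)$ and the product of its marginals, with $\phi$ the product of the centred variables. A binomial variable of variance $v$ has fourth central moment at most $v+3v^2$, which here is at most $4K/N$ for large $N$. Both second moments of $\phi$ are then at most $4K/N$, and $\operatorname{Cov}(a_j,b_j)^2\leq16(K/N)I(a_j;b_j)$. Therefore
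\begin{align}
|\E\,\mathbf x_w\cdot\mathbf x_{w'}|\leq4\Big[K\sum_jI(a_j;b_j)\Big]^{1/2}=O(N\beta^{5/8}).
\end{align}
There are $O(\beta^{-1/2})$ pairs of windows, so the second sum in Eq.~(\ref{eq:split}) is $O(N\beta^{1/8})=o(N)$. This proves Lemma~\ref{lem:gamma}.

\section{The passive receiver}\label{app:passive}

For finitely many real continuous functions $f_a$ and real numbers $c_a$, put $g_a=f_a\sqrt\tau$ and
\begin{align}
A_j=\sum_ac_a\,f_a(T)\ket j\bra jf_a(T),\label{eq:Aj}
\end{align}
extended by zero on the vacuum. With $G=\sum_ac_a\av{g_a}^2$ and $h=\sum_ac_a(\av{g_a^2}-\av{g_a}^2)$, we have, uniformly on $\mathcal P$,
\begin{align}
\tr\varrho A_j=\sum_{a,l}c_a|g_a(T)_{jl}|^2p_l=Gp_j+\frac hN+r_j,\qquad N\sum_jr_j^2\to0.\label{eq:mean}
\end{align}
Indeed, $\sum_j|r_j|\to0$ by (\ref{eq:S2}), and $\max_j|r_j|=O(1/N)$ because $p_l\leq B/N$.

Now take a family of non-zero functions that is admissible in Eq.~(\ref{eq:F1}), with $F=\sum_a\Phi(g_a)$ close to $F_1$. The vector $(g_a/\sqrt\tau)_a$, set to zero at $\tau=0$, takes values in the non-negative part of the unit ball. It can be approximated in $L^2(\mu)$ by continuous maps into the same convex set, and $\Phi$ is continuous. We may therefore assume that $g_a=f_a\sqrt\tau$ with $f_a$ continuous and $\sum_af_a^2\leq1$.

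The operators $f_a(T)\ket j\bra jf_a(T)$ sum to at most the identity. They describe a passive network followed by detection in pixel $j$ of camera $a$. Let $n_{aj}$ be the counts, choose $c_a=\av{g_a}^2/(F\av{g_a^2})$ so that $G=1$, and set
\begin{align}
\hat p_j=\frac1n\sum_ac_an_{aj}-\frac hN.
\end{align}
By Eq.~(\ref{eq:mean}), the total squared bias is $o(1/N)$. By (\ref{eq:S1}), the total variance is at most
\begin{align}
\frac1n\sum_ac_a^2\tr\varrho f_a(T)^2=\frac1n\Big[\sum_ac_a^2\av{g_a^2}+o(1)\Big]=\frac{1+o(1)}{nF}.
\end{align}
Thus Eq.~(\ref{eq:error}) holds for large $N$ whenever $n/N$ tends to a limit greater than $1/(F\eps^2)$. Letting $F\to F_1$ completes the proof of Theorem~\ref{thm:one}.

\section{The pointer receiver}\label{app:pointer}

\emph{Observables.} Take $A_j$ as in Eq.~(\ref{eq:Aj}), with no constraint on $\sum_af_a^2$, and define
\begin{align}
\kappa(\tau,\tau')=\sum_ac_af_a(\tau)f_a(\tau'),\qquad V=\iint\kappa^2\,\frac{\tau+\tau'}2\,d\mu\,d\mu,\qquad\vartheta=\max_a\av{|f_a|}.
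\end{align}
Then $G=\iint\kappa\sqrt{\tau\tau'}\,d\mu\,d\mu$, and we assume $G>0$. In this appendix $C$ denotes constants that depend only on $B$, the $c_a$ and the $f_a$, and not on $\mu$. Terms $o(1)$ refer to $N\to\infty$ with everything else fixed, and are uniform on $\mathcal P$.

Write $A(\xi)=\sum_j\xi_jA_j=\sum_ac_af_a(T)\operatorname{diag}(\xi)f_a(T)$. For large $N$, (\ref{eq:S1}) gives $\|f_a(T)\ket j\|^2\leq C\vartheta$. Consequently, for every matrix $Z$,
\begin{align}
\|A_j\|_1\leq C\vartheta,\qquad\|A(\xi)\|\leq C\max_j|\xi_j|,\qquad\sum_j|\tr A_jZ|^2\leq C\vartheta\|Z\|_2^2.\label{eq:facts1}
\end{align}
The third bound follows by summing $|\bra jf_a(T)Zf_a(T)\ket j|^2\leq C\vartheta\|Zf_a(T)\ket j\|^2$ over $j$. Also by (\ref{eq:S1}), $\sum_jA_j^2=w(T)+o(1)$ in norm, where $w(\tau)=\int\kappa(\tau,\tau')^2d\mu(\tau')$. Hence
\begin{align}
\Big\|\sum_jA_j^2\Big\|\leq C\vartheta,\qquad\sum_j\tr\varrho A_j^2=V+o(1).\label{eq:facts2}
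\end{align}
For $j\neq l$, the trace $\tr\varrho A_jA_l$ is a finite linear combination of the products $(f_af_b)(T)_{jl}\,[f_b(T)\varrho f_a(T)]_{lj}$. The first factor is uniformly $o(1)$ by (\ref{eq:S1}). Since $\|\varrho\|\leq B/N$ and $\|\varrho\|_2^2\leq B/N$, it follows that
\begin{align}
\sum_{j,l}\big|\tr\varrho[A_j,A_l]\big|^2=o(1/N).\label{eq:facts3}
\end{align}

\emph{Protocol.} Fix a large integer $d$ and set
\begin{align}
n=\lceil dN/\vartheta^2\rceil,\qquad\Delta=d^{-4/3},\qquad\zeta=\Delta d=d^{-1/3}.
\end{align}
Register $j$ has levels $m_j=0,\ldots,d-1$. It starts in the sine state $\psi(m_j)=\sqrt{2/d}\,\sin(\pi m_j/d)$, familiar from phase estimation \cite{Buzek1999}. Put $\Psi(m)=\prod_j\psi(m_j)$ and $\xi_j=\Delta(m_j-d/2)$. Each time bin interacts with the registers through the unitary
\begin{align}
\sum_m\ket m\bra m\otimes U_m,\qquad U_m=e^{iA(\xi)},
\end{align}
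and is then discarded. At the end we measure the commuting cyclic shifts $\ket{m+e_j}\mapsto\ket m$, where $e_j$ is the $j$th unit vector, and obtain eigenvalues $e^{i\Theta_j}$. The estimate is
\begin{align}
\hat p_j=\frac{\sin(\Theta_j-\Delta nh/N)}{\Delta nG}.
\end{align}

\emph{Statistics of one register.} Tracing out the photons gives
\begin{align}
\E e^{i\Theta_j}=\sum_m\lambda_j(m)\big[\tr\rho_pU_m^\dagger U_{m+e_j}\big]^n,\qquad\lambda_j(m)=\Psi(m)\Psi(m+e_j).
\end{align}
Terms that wrap around the register vanish because $\psi(0)=0$. The weights satisfy $0\leq\lambda_j(m)\leq2\Psi(m)^2$ and $\sum_m\lambda_j(m)=\cos(\pi/d)$.

Write $A=A(\xi)$ and $U_m^\dagger U_{m+e_j}=e^{-iA}e^{i(A+\Delta A_j)}=e^{i\Delta H}$, using the principal logarithm. Duhamel's formula and Eq.~(\ref{eq:facts1}) give, for $d\geq C$,
\begin{align}
\Big\|H-\int_0^1e^{-iuA}A_je^{iuA}du\Big\|_1\leq C\Delta\vartheta^2,\qquad\|H-A_j\|_1\leq C\zeta\vartheta.\label{eq:H}
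\end{align}
The quantity $[\tr\rho_pe^{i\Delta H}]^n$ equals $\E e^{i\Delta X}$, where $X$ is a sum of $n$ independent outcomes of measuring $H$ in $\rho_p$. Put $\alpha_j=\Delta n(Gp_j+h/N)$ and $b_j(m)=\tr\varrho H-Gp_j-h/N$. Since $H$ vanishes on the vacuum and $2-2\cos x\leq x^2$,
\begin{align}
\E|e^{i\Theta_j}-e^{i\alpha_j}|^2\leq\frac{\pi^2}{d^2}+\Delta^2\sum_m\lambda_j(m)\big[n\tr\varrho H^2+n^2b_j(m)^2\big].\label{eq:phase}
\end{align}
The three terms are pointer noise, shot noise and back-action. For the shot noise, Eq.~(\ref{eq:H}) gives $\tr\varrho H^2\leq\tr\varrho A_j^2+C\zeta\vartheta^2/N$.

\emph{Back-action.} Taylor's formula gives
\begin{align}
\int_0^1e^{iuA}\varrho e^{-iuA}du=\varrho+\frac i2[A,\varrho]+Z,\qquad\|Z\|_2^2\leq\|[A,[A,\varrho]]\|_2^2\leq\frac C{N^2}\tr A^4.
\end{align}
Together with Eqs.~(\ref{eq:mean}) and (\ref{eq:H}), this yields
\begin{align}
|b_j(m)|\leq|r_j|+\frac{C\Delta\vartheta^2}N+\Big|\sum_l\xi_l\tr\varrho[A_j,A_l]\Big|+|\tr A_jZ|.
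\end{align}
Under the law $\Psi^2$ the $\xi_l$ are independent, symmetric and bounded by $\zeta$. By Eq.~(\ref{eq:facts3}), the mean squares of the third term sum over $j$ to $o(1/N)$. In $\E\tr A^4$ only paired indices survive, and $|\tr A_jA_lA_jA_l|\leq\tr A_j^2A_l^2$. Hence
\begin{align}
\E\tr A^4\leq3\zeta^4\tr\Big(\sum_jA_j^2\Big)^2\leq3\zeta^4\Big\|\sum_jA_j^2\Big\|\sum_j\|A_j\|_1^2\leq C\zeta^4\vartheta^3N.
\end{align}
The last bound in Eq.~(\ref{eq:facts1}), together with $\lambda_j\leq2\Psi^2$ and $\Delta\leq\zeta^2$, now gives
\begin{align}
\sum_{j,m}\lambda_j(m)b_j(m)^2\leq[C\zeta^4\vartheta^4+o(1)]/N.
\end{align}

\emph{Total error.} Sum Eq.~(\ref{eq:phase}) over $j$ and use Eq.~(\ref{eq:facts2}). This gives
\begin{align}
\frac N{(\Delta nG)^2}\sum_j\E|e^{i\Theta_j}-e^{i\alpha_j}|^2\leq\frac{V\vartheta^2}{G^2d}+\frac{C\vartheta^4}{G^2}\Big[\frac1{\Delta^2d^4}+\frac\zeta d+\zeta^4\Big]+o(1).
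\end{align}
Each term in the bracket equals $d^{-4/3}$. Since $G\leq C\vartheta^2$, the signal phase satisfies $\Delta nGp_j\leq C\zeta$. Using $|\sin x-x|\leq|x|^3/6$, we find $\Delta nG\,|\hat p_j-p_j|\leq|e^{i\Theta_j}-e^{i\alpha_j}|+C\zeta^3$. Minkowski's inequality then gives
\begin{align}
\limsup_{N\to\infty}\,\sup_{p\in\mathcal P}\big(N\,\E\|\hat p-p\|^2\big)^{1/2}\leq\Big(\frac{V\vartheta^2}{G^2d}\Big)^{1/2}+\frac{C\vartheta^2}G\,d^{-2/3}.\label{eq:final}
\end{align}

Given $\eta>0$, take $d=\lceil(1+\eta)V\vartheta^2/(G\eps)^2\rceil$. For small $\eps$ the right-hand side of Eq.~(\ref{eq:final}) is less than $\eps$. Also $d\leq\eps^{-3}$, so the registers fit in $q_\eps$ qubits. Thus
\begin{align}
\limsup_{N\to\infty}\frac{\eps^2\,n(\eps;1,q_\eps)}N\leq(1+2\eta)\frac V{G^2}\qquad\text{for }\eps\leq\eps_0,\label{eq:pointercost}
\end{align}
where $\eps_0$ depends on $\mu$ only through $G/\vartheta^2$ and $V/\vartheta^2$.

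\emph{Choice of kernel.} The bounded symmetric kernel $\kappa_*=2\sqrt{\tau\tau'}/(\tau+\tau')$, set to zero at the origin, has $G=V=F_\infty$. It can be approximated in $L^2(\mu\otimes\mu)$ by symmetric polynomials, and diagonalising the coefficient matrix puts each of these in the required form. Both $G$ and $V$ are continuous in this norm. Hence $V/G^2$ can be brought arbitrarily close to $1/F_\infty$, which completes the proof of Theorem~\ref{thm:two}.

For Theorem~\ref{thm:slab}, let $\mu_\infty$ be the image of Lebesgue measure on $[0,\infty)$ under $x\mapsto1/\cosh^2x$. Truncate $\kappa_*$ to $\tau,\tau'\geq\tau_0$. Approximate the result in $L^2(\mu_\infty\otimes\mu_\infty)$ by a kernel of the required form whose functions $f_a$ vanish on $[0,\tau_0/2]$. Let $\vartheta_0,G_0,V_0$ be the corresponding integrals against $\mu_\infty$. By Eq.~(\ref{eq:catalan}) below, $G_0^2/V_0$ can be made arbitrarily close to $2G_{\rm C}$.

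As soon as $1/\cosh^2s\leq\tau_0/2$, Dorokhov's law gives exactly $\vartheta=\vartheta_0/s$, $G=G_0/s^2$ and $V=V_0/s^2$. The ratios $G/\vartheta^2$ and $V/\vartheta^2$ are then independent of $s$. Hence so is $\eps_0$ in Eq.~(\ref{eq:pointercost}), while $V/G^2=s^2V_0/G_0^2$. This is the upper bound for $n(\eps;1,q_\eps)$, and therefore for $n_*(\eps)$. The remaining bounds in Theorem~\ref{thm:slab} follow from Proposition~\ref{prop:laws}, Theorem~\ref{thm:one} and the first part of Theorem~\ref{thm:two}, whose constants do not depend on $\mu$.

\section{Values and bounds of the effective transmittances}\label{app:values}

If a function $\lambda\geq0$ on $(0,1]$ satisfies $\Phi(g)\leq\av{\lambda g^2}$ whenever $0\leq g\leq\sqrt\tau$, then $F_1\leq\av{\lambda\tau}$. We use this observation for both propositions.

\emph{Optimality of the square-root measurement.} Put $a=\av{\sqrt\tau}$, $u_0=a^2/\bar\tau$ and $z=a\sqrt\tau/\bar\tau$. Let $\E_*$ denote expectation under the probability law $(\sqrt\tau/a)\,d\mu$, so that $\E_*z=1$. Suppose that $z\leq2$ and
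\begin{align}
\E_*\frac1{1+bz}\leq\frac1{\sqrt{1+2b}}\qquad\text{for all }b>-\tfrac12.\label{eq:criterion}
\end{align}
Take $\lambda=u_0^2(2/z-1)$. For $g\neq0$ put $u=\av g^2/\av{g^2}$ and $b=(u^2/u_0^2-1)/2$. Then
\begin{align}
\int_{\tau>0}\frac{d\mu}{\lambda+u^2}=\frac1{2u_0}\,\E_*\frac1{1+bz}\leq\frac1{2u}.
\end{align}
The Cauchy--Schwarz inequality gives $2u\av g^2\leq\av{(\lambda+u^2)g^2}$, which rearranges to $\Phi(g)\leq\av{\lambda g^2}$. Therefore $F_1\leq\av{\lambda\tau}=a^4/\bar\tau$, and $g=\sqrt\tau$ gives equality.

The right-hand side of Eq.~(\ref{eq:criterion}) is the mean of $1/(1+bz)$ under the density $\phi_0(z)=1/[\pi\sqrt{z(2-z)}]$ on $(0,2)$, which also has mean one. Suppose that under $\E_*$ the variable $z$ has a density $\phi$, and that $\{\phi>\phi_0\}$ is an interval. Subtract from the convex function $1/(1+bz)$ its chord through the ends of that interval. The difference, multiplied by $\phi_0-\phi$, is non-negative everywhere, and the chord has the same mean under both densities. Integration then proves Eq.~(\ref{eq:criterion}). It remains to check the interval property. Let $c=a/\bar\tau$.

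For the arcsine law, $a=2/\pi$, $c=4/\pi$ and $\phi\propto z/\sqrt{c^2-z^2}$ on $(0,c)$. The ratio $(\phi/\phi_0)^2\propto z^3(2-z)/(c^2-z^2)$ is increasing there because $c<3/2$. The interval property holds, and $F_1=32/\pi^4$.

For Dorokhov's law, $a=\arctan(\sinh s)/s$ and $\bar\tau=(\tanh s)/s$, so $c<\pi/2$. Here $\phi\propto1/\sqrt{c^2-z^2}$ on $(c/\cosh s,\,c)$. On this range $\phi>\phi_0$ is equivalent to $Kz(2-z)+z^2-c^2>0$ for a constant $K>0$. This polynomial has degree at most two, is negative at $0$ and is positive at $c$. It thus has exactly one root in $(0,c)$. The interval property holds again, and $F_1=a^4/\bar\tau$ as stated.

\emph{The integrals for $F_\infty$.} For the arcsine law, $\int d\mu(\tau')/(\tau+\tau')=[\tau(1+\tau)]^{-1/2}$. Hence
\begin{align}
F_\infty=1-\frac2\pi\int_0^1\frac{\tau\,d\tau}{\sqrt{1-\tau^2}}=1-\frac2\pi.
\end{align}
For Dorokhov's law, $s^2F_\infty$ increases to
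\begin{align}
\int_0^\infty\!\!\int_0^\infty\frac{2\,dx\,dy}{\cosh^2x+\cosh^2y}=\int_0^\infty\!\!\int_0^\infty\frac{du\,dv}{1+\cosh u\cosh v}=\int_0^{\pi/2}\frac{\alpha\,d\alpha}{\sin\alpha}=2G_{\rm C}.\label{eq:catalan}
\end{align}
The first step extends the even integrand to the plane and sets $u=x+y$, $v=x-y$. The second sets $\cos\alpha=1/\cosh u$ and uses $\int_0^\infty dv/(\cosh v+\cos\alpha)=\alpha/\sin\alpha$. This proves Proposition~\ref{prop:laws}.

\emph{Universal bounds.} The choice $g=\sqrt\tau$ and the inequality $\sqrt\tau\geq\tau$ give $F_1\geq\bar\tau^3$. The inequalities $\tau\tau'\leq2\tau\tau'/(\tau+\tau')\leq\sqrt{\tau\tau'}$ give $\bar\tau^2\leq F_\infty\leq\av{\sqrt\tau}^2\leq\bar\tau$.

To compare $F_1$ with $F_\infty$, take $\lambda(\tau)=\int[2\tau'/(\tau+\tau')]^2d\mu(\tau')$. Symmetrisation shows that $\av{\lambda\tau}=F_\infty$. Let $\mathcal K$ be the integral operator on $L^2((0,1],\mu)$ with kernel $\mathcal K(\tau',\tau)=2\tau'/[(\tau+\tau')\sqrt{\lambda(\tau)}]$. Its squared Hilbert--Schmidt norm is $\mu((0,1])\leq1$. For $0\leq g\leq\sqrt\tau$, symmetrisation also gives
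\begin{align}
\av g^2=\iint g(\tau')\frac{2\tau'}{\tau+\tau'}g(\tau)\,d\mu\,d\mu\leq\|\mathcal K\|\,\av{g^2}^{1/2}\av{\lambda g^2}^{1/2}.
\end{align}
Thus $F_1\leq\|\mathcal K\|^2F_\infty\leq F_\infty$. The equality $\|\mathcal K\|=1$ requires that $\mu(\{0\})=0$ and that $\mathcal K$ have rank one. The kernel $1/(\tau+\tau')$ has non-zero $2\times2$ determinants at distinct points, so $\mu$ must then be a point mass. For a Bernoulli law, $F_\infty=\bar\tau^2$ and $\|\mathcal K\|^2\leq\bar\tau$, whence $F_1=\bar\tau^3$. For a point mass, $g=\sqrt\tau$ gives $F_1=F_\infty=\bar\tau$. This proves Proposition~\ref{prop:bounds}.

\section{Mutual information of a pixel source}\label{app:shannon}

The square-root measurement identifies the emitting pixel with probability $N^{-1}\sum_j[(\sqrt T)_{jj}]^2\geq(N^{-1}\tr\sqrt T)^2$. Fano's inequality gives the first statement of Theorem~\ref{thm:shannon}.

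For the converse, write $I(J_1,\ldots,J_n;Y)=\sum_iI(J_i;Y|J_1,\ldots,J_{i-1})$. Given the earlier labels, $Y$ is the outcome of a measurement on bin $i$, with the other bins as independent ancillas. It therefore suffices to treat $n=1$. We may refine the measurement into the vacuum projector and rank-one operators $\ket v\bra v$ that sum to the identity on the one-photon sector.

The mutual information is the mean of $\sum_jx_j\log(Nx_j)$, where $x$ is the posterior law of the pixel. If the vacuum has probability $Z$, its posterior satisfies $Nx_j\leq1/Z$, so it contributes at most $Z\log(1/Z)\leq1$. The outcome $v$ has probability $\|\sqrt Tv\|^2/N$ and posterior $x_j=|\bra j\sqrt T\ket v|^2/\|\sqrt Tv\|^2$. Let $S=S_v$ consist of its $\lceil N/\log N\rceil$ most probable pixels. Outside $S$ we have $Nx_j\leq\log N$, and hence
\begin{align}
\sum_jx_j\log(Nx_j)\leq\log N\sum_{j\in S}x_j+\log\log N.
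\end{align}
Factorising $\sqrt T=T^{1/4}T^{1/4}$ and applying (\ref{eq:S1}) gives
\begin{align}
\sum_{j\in S}|\bra j\sqrt T\ket v|^2\leq\|(\sqrt T)_{SS}\|\,\bra v\sqrt T\ket v\leq[\av{\sqrt\tau}+o(1)]\,\bra v\sqrt T\ket v.
\end{align}
Sum over $v$ and divide by $N$. The mean posterior mass of $S_v$ is at most $\av{\sqrt\tau}^2+o(1)$. Therefore $I_{\rm pix}\leq[\av{\sqrt\tau}^2+o(1)]\log N$, which proves Theorem~\ref{thm:shannon}.

\begin{thebibliography}{99}

\bibitem{Popoff2010} S. Popoff, G. Lerosey, M. Fink, A. C. Boccara and S. Gigan, ``Image transmission through an opaque material,'' Nat. Commun. \textbf{1}, 81 (2010).

\bibitem{Byrnes2020} N. Byrnes and M. R. Foreman, ``Universal bounds for imaging in scattering media,'' arXiv:2002.11420 (2020).

\bibitem{Moustakas2000} A. L. Moustakas, H. U. Baranger, L. Balents, A. M. Sengupta and S. H. Simon, ``Communication through a diffusive medium: coherence and capacity,'' Science \textbf{287}, 287 (2000).

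\bibitem{Skipetrov2003} S. E. Skipetrov, ``Information transfer through disordered media by diffuse waves,'' Phys. Rev. E \textbf{67}, 036621 (2003).

\bibitem{Goetschy2013} A. Goetschy and A. D. Stone, ``Filtering random matrices: the effect of incomplete channel control in multiple scattering,'' Phys. Rev. Lett. \textbf{111}, 063901 (2013).

\bibitem{Bouchet2021} D. Bouchet, S. Rotter and A. P. Mosk, ``Maximum information states for coherent scattering measurements,'' Nat. Phys. \textbf{17}, 564 (2021).

\bibitem{Chen2026} F. J. Chen, A. Amaolo, P. Chao, S. Molesky, Z. Lin and A. W. Rodriguez, ``Optically incoherent photonic mutual information,'' arXiv:2607.13153 (2026).

\bibitem{Tsang2016} M. Tsang, R. Nair and X.-M. Lu, ``Quantum theory of superresolution for two incoherent optical point sources,'' Phys. Rev. X \textbf{6}, 031033 (2016).

\bibitem{Warke2026} A. Warke, A. Zhang and A. I. Lvovsky, ``Quantum-limited imaging using diffractive optical neural networks,'' arXiv:2608.12300 (2026).

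\bibitem{Guo2026} X. Guo, H. Miao, Z. Cai and H. Yang, ``Imaging stars at the quantum compatibility limit,'' arXiv:2608.29689 (2026).

\bibitem{GillMassar2000} R. D. Gill and S. Massar, ``State estimation for large ensembles,'' Phys. Rev. A \textbf{61}, 042312 (2000).

\bibitem{Kahn2009} J. Kahn and M. Gu\c{t}\u{a}, ``Local asymptotic normality for finite dimensional quantum systems,'' Commun. Math. Phys. \textbf{289}, 597 (2009).

\bibitem{Tsang2026} M. Tsang, ``Approaching the ultimate limit of quantum multiparameter estimation by many-body physics,'' arXiv:2603.17955 (2026).

\bibitem{ChenLiLiu2024} S. Chen, J. Li and A. Liu, ``An optimal tradeoff between entanglement and copy complexity for state tomography,'' in \emph{Proc. STOC} (2024).

\bibitem{Keskin2026} U. Keskin, J. Luo, M. Majid and M. Radzihovsky, ``Tight lower bounds for state tomography with limited entanglement,'' arXiv:2609.05718 (2026).

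\bibitem{Nayak2026} A. Nayak and X. Zhou, ``Optimal low-rank quantum state tomography with bounded-sample joint measurements,'' arXiv:2609.10514 (2026).

\bibitem{CCHL2021} S. Chen, J. Cotler, H.-Y. Huang and J. Li, ``Exponential separations between learning with and without quantum memory,'' in \emph{Proc. FOCS} (2021).

\bibitem{Tao2026} Y. Tao and H. Shen, ``Structural lower bounds for quantum property estimation with persistent memory,'' arXiv:2611.05792 (2026).

\bibitem{CandesTao2005} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' IEEE Trans. Inf. Theory \textbf{51}, 4203 (2005).

\bibitem{Beenakker1997} C. W. J. Beenakker, ``Random-matrix theory of quantum transport,'' Rev. Mod. Phys. \textbf{69}, 731 (1997).

\bibitem{Arthurs1965} E. Arthurs and J. L. Kelly, ``On the simultaneous measurement of a pair of conjugate observables,'' Bell Syst. Tech. J. \textbf{44}, 725 (1965).

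\bibitem{Hausladen1994} P. Hausladen and W. K. Wootters, ``A `pretty good' measurement for distinguishing quantum states,'' J. Mod. Opt. \textbf{41}, 2385 (1994).

\bibitem{Dorokhov1984} O. N. Dorokhov, ``On the coexistence of localized and extended electronic states in the metallic phase,'' Solid State Commun. \textbf{51}, 381 (1984).

\bibitem{Montanaro2007} A. Montanaro, ``On the distinguishability of random quantum states,'' Commun. Math. Phys. \textbf{273}, 619 (2007).

\bibitem{Meckes2019} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups} (Cambridge University Press, 2019), Chap.~5.

\bibitem{GillLevit1995} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' Bernoulli \textbf{1}, 59 (1995).

\bibitem{Braunstein1994} S. L. Braunstein and C. M. Caves, ``Statistical distance and the geometry of quantum states,'' Phys. Rev. Lett. \textbf{72}, 3439 (1994).

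\bibitem{Zdeborova2016} L. Zdeborov\'a and F. Krzakala, ``Statistical physics of inference: thresholds and algorithms,'' Adv. Phys. \textbf{65}, 453 (2016).

\bibitem{Holevo1973} A. S. Holevo, ``Bounds for the quantity of information transmitted by a quantum communication channel,'' Probl. Inf. Transm. \textbf{9}, 177 (1973).

\bibitem{Buzek1999} V. Bu\v{z}ek, R. Derka and S. Massar, ``Optimal quantum clocks,'' Phys. Rev. Lett. \textbf{82}, 2207 (1999).

\end{thebibliography}

\end{document}
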